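# The volume of partition polytopes with many parts

Claude

*Autonomous unpublished manuscript*

## Abstract

The *p-partition polytope* of a finite set of vectors is the convex hull of the tuples of part sums over all partitions of the set into $p$ parts. For two parts it is a zonotope, whose volume is a sum of determinants. We find its volume asymptotically as $p\to\infty$, for every fixed set of nonzero vectors spanning $d$-space, $d\ge2$. With $m=p-1$, the volume is $(\gamma+o(1))\,m^{-(k-1)/2}G^m/(dm)!$. The constants $G$ and $k$ are read off a single polytope in $d$-space, and $\gamma$ is explicit. The exponential rate is attained uniformly over all such sets. For the facet normals of a polytope, $G$ is a multiple of the $d$th power of Petty's geominimal surface area. It follows that a minimization problem which is Petty's projection problem for two parts tends to Mahler's volume product problem as the number of parts grows, while ellipsoids become asymptotically maximal.

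**Mathematics Subject Classifications:** 52A38, 52A40, 52B11, 60F10, 90C27

**Keywords:** partition polytope, volume, zonotope, projection body, geominimal surface area, volume product, local limit theorem

## 1 Introduction

Throughout, $A$ is a set of $n$ nonzero vectors which spans $\mathbb R^d$, where $d\ge2$. An ordered partition $\pi$ of $A$ into $p\ge2$ possibly empty parts determines a $d\times p$ matrix $A^\pi$, whose columns are the sums of the parts. The *partition polytope* $\mathcal P^p_A$ is the convex hull of these matrices. The last column of $A^\pi$ is determined by the first $m:=p-1$ columns. We delete it, and write $v_p(A)$ for the volume of the resulting copy of $\mathcal P_A^p$ in $\mathbb R^{d\times m}$.

The vertices of $\mathcal P^p_A$ govern the maximization of a convex function of $A^\pi$. Hwang, Onn and Rothblum (1999) showed that their number is polynomial in $n$ for fixed $p$ and $d$. Onn and Schulman (2001) improved the bound to $O(n^{d(p-1)-1})$ by showing that a multiple of $\mathcal P^p_A$ is a Minkowski summand of a zonotope, the *signing zonotope*. The volume plays the corresponding role for arbitrary objective functions. Suppose that $A$ generates $\mathbb Z^d$ and that $t$ copies of each vector are to be partitioned. By a theorem of Khovanskii (1992), the number of distinct outcomes is $(v_p(A)+o(1))\,t^{dm}$ as $t\to\infty$.

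In this article we ask how large the partition polytope is. For $p=2$ it is itself a zonotope, and $v_2(A)$ is the sum of the absolute determinants of the bases in $A$ (Shephard (1974)). For larger $p$ the signing zonotope still has such a formula, but the bound it gives is far off. When $A$ is the standard basis, its volume is $2^{dm}p^{d(p-2)}$, whereas $v_p(A)=1/m!^{\,d}$.

We answer the question for large $p$ in terms of one polytope in $d$-space. For positive weights $w=(w_a)_{a\in A}$ with sum 1, let
$$L_w\ :=\ \operatorname{conv}\big(\{0\}\cup\{a/w_a: a\in A\}\big).$$
Exactly one choice of weights minimizes the volume of $L_w$ (Lemma 2.2). We call the resulting polytope $L$ the *Petty polytope* of $A$, and put $G=G(A):=d!\operatorname{vol}L$. The cones over those facets of $L$ which miss the origin subdivide the cone $C$ generated by $A$. Let $k=k(A)$ be the dimension of the space of functions on $C$ which are linear on each of these cones. Thus $d\le k\le n$.

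**Theorem 1.1** *For every fixed $A$ there is a constant $\gamma>0$ such that, as $p=m+1\to\infty$,*
$$v_p(A)\ =\ (\gamma+o(1))\ m^{-(k-1)/2}\ \frac{G^m}{(dm)!}\ .$$

The value of $\gamma$ is given in Theorem 2.5. The exponential rate also holds uniformly, however many vectors $A$ has.

**Theorem 1.2** *There is a constant $c_d$, depending only on $d$, such that for every $A$ and every $p=m+1\ge2$,*
$$G\exp\big(-c_d\,m^{-1/(d+2)^2}\big)\ \le\ \big((dm)!\,v_p(A)\big)^{1/m}\ \le\ G .$$

Now let $A$ consist of the outer facet normals of a polytope $K$, with lengths equal to the facet areas. Then the partition polytope is, up to sign, the *$m$th order projection body* $\Pi^mK$. This body was defined for all convex bodies $K$ by Haddad, Langharst, Putterman, Roysdon and Ye (2023), who found the extremal volumes of its polar. Consider the affine invariant
$$\rho_m(K)\ :=\ \frac{\big(m!^{\,d}\operatorname{vol}\Pi^mK\big)^{1/m}}{(\operatorname{vol}K)^{d-1}}\ .$$
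Petty (1972) conjectured that ellipsoids minimize $\rho_1$. A recent preprint (OpenAI (2026)) proves that they are the only minimizers for $d\ge4$. For many parts the comparison is reversed. Section 3 contains the following consequences of our theorems, with $d$ fixed.

**Corollary 3.1:** For fixed $A$, the rescaled columns of a uniformly random point of $\mathcal P^p_A$ have an explicit limiting distribution, determined by the Petty polytope.

**Corollary 3.2:** As $m\to\infty$, $\rho_m(K)$ tends, uniformly in $K$, to a normalized power of the geominimal surface area of $K$.

**Corollary 3.3:** The infimum of $\rho_m$ tends to $d!$ times the least volume product of a convex body. Ellipsoids asymptotically attain the supremum, and every other convex body has a smaller $\rho_m$ than an ellipsoid once $m$ is large enough.

The closest earlier results concern a planar problem. Proposition 3.4 shows that, for the edge normals of a polygon, $v_p$ agrees after normalization, and up to a polynomial factor, with the probability that $p$ random points of the polygon are in convex position. Bárány (1999) found the exponential rate of that probability, so for these planar sets the exponential rate in Theorem 1.1 is equivalent to his theorem. Morin (2024) found the exact asymptotics of the probability for polygons. Both proofs are planar, and we know of no earlier asymptotic formula for $v_p(A)$ when $d\ge3$.

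Several ideas are borrowed. The minimization defining $L$ extends that of Petty (1974). Comparison with a product of exponential distributions was used by Sinai (1994) for convex chains and by Barvinok and Hartigan (2010) for affine sections of an orthant. Our polytope is a projection rather than a section, and the main step is to describe it by a set of inequalities which does not depend on $p$. One face of that set produces $k$ and $\gamma$.

We leave three questions open. What is the best rate in Theorem 1.2? For which finite $m$ do ellipsoids minimize $\rho_m$? Is there an analogue of Theorem 1.1 for the signing zonotope?

## 2 Gauges and Volumes

We write $\eta_Q(x):=\max_{y\in Q}\langle x,y\rangle$ for the support function of $Q$. The unit ball of $\mathbb R^d$ is $B^d$, and its volume is $\kappa_d$. With its last column deleted, the partition polytope becomes
$$P_m\ =\ \Big\{(x_1,\dots,x_m):\ x_j=\sum_{a\in A}\lambda_{a,j}\,a,\quad \lambda_{a,j}\ge0,\quad \sum_{j=1}^m\lambda_{a,j}\le1\Big\}\ \subset\ C^m .$$
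Its support function at $(c_1,\dots,c_m)$ is $\sum_a\max\{0,\langle c_1,a\rangle,\dots,\langle c_m,a\rangle\}$. Put $W_m:=(dm)!\,v_p(A)$.

The hyperplanes spanned by subsets of $A$ cut $C$ into finitely many closed $d$-dimensional cones, called *chambers*. Let $\mathcal E$ be the finite-dimensional space of functions on $C$ which are linear on every chamber. For $f\in\mathcal E$ and a chamber $R$, let $f_R$ be the linear function which agrees with $f$ on $R$.

**Gauge Polytope.** The *gauge polytope* of $A$ is
$$\mathcal H\ :=\ \Big\{h\in\mathcal E:\ h\text{ is convex},\quad h\ge0,\quad \sum_{a\in A}h(a)=1\Big\}.$$

Fix finitely many nonzero generators for each chamber. A function $h\in\mathcal E$ is convex and nonnegative exactly when
$$h(u)\ge0,\qquad h(u)\ge h_{R}(u)\qquad\text{for every generator }u\text{ and every chamber }R. \tag{1}$$
Such a function is subadditive, so $0\le h(\sum\lambda_aa)\le\sum\lambda_ah(a)$ for $\lambda\ge0$. Hence $\mathcal H$ is bounded, and is indeed a polytope.

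For nonnegative weights $w$, define a function on $C$ by
$$h_w(x)\ :=\ \min\Big\{\sum_a w_a\lambda_a:\ \lambda\ge0,\ \sum_a\lambda_aa=x\Big\}.$$
It is nonnegative and convex, and $h_w(a)\le w_a$. It also belongs to $\mathcal E$. Indeed, take $x$ in the interior of a chamber and an optimal basis of the linear program defining $h_w(x)$. Then $h_w$ is linear on the cone generated by that basis, and this cone contains the chamber. If $w$ is positive, then $\{h_w\le1\}=L_w$.

The first lemma shows that $\mathcal H$ describes all the partition polytopes of $A$ at once. It is a finite form of the comparison theorem of Blackwell (1953).

**Lemma 2.1** *For $x\in C^m$ let $H(x):=\max_{h\in\mathcal H}\sum_{j=1}^m h(x_j)$. Then $P_m=\{x\in C^m: H(x)\le1\}$. Consequently $W_m=\int_{C^m}e^{-H(x)}\,dx$.*

*Proof.* If $x\in P_m$ and $h\in\mathcal H$, then $\sum_jh(x_j)\le\sum_{a,j}\lambda_{a,j}h(a)\le1$.

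Now let $x\in C^m\setminus P_m$. By separation there are $c_1,\dots,c_m$ with $\sum_j\langle c_j,x_j\rangle>\sum_aw_a$, where $w_a:=\max\{0,\langle c_1,a\rangle,\dots,\langle c_m,a\rangle\}$. Since $h_w\ge\langle c_j,\cdot\rangle$ on $C$ for every $j$,
$$\sum_jh_w(x_j)\ >\ \sum_aw_a\ \ge\ \sum_ah_w(a).$$
In particular $h_w$ is not identically zero, so the last sum is positive. Dividing $h_w$ by that sum gives a member of $\mathcal H$ which shows that $H(x)>1$.

The last statement is the identity $\int e^{-H}=D!\operatorname{vol}\{H\le1\}$, valid for a nonnegative, positively homogeneous function on a $D$-dimensional cone. □

Each $h\in\mathcal H$ therefore gives the bound $W_m\le\Phi(h)^m$, where $\Phi(h):=\int_Ce^{-h}$. The next lemma identifies the best choice.

**Lemma 2.2** *The function $\Phi$ has a unique minimizer $h_*$ on $\mathcal H$, and $h_*$ is positive away from the origin. The weights $w_a=h_*(a)$ are the unique minimizers of $\operatorname{vol}L_w$. Moreover $L=\{h_*\le1\}$ and $\Phi(h_*)=G$. If $X$ has density $e^{-h_*}/G$ on $C$, then*
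$$\mathbb E\,h(X)\ \le\ \mathbb E\,h_*(X)\ =\ d\qquad\text{for every }h\in\mathcal H. \tag{2}$$

*Proof.* We have $\Phi(h)=d!\operatorname{vol}\{h\le1\}$. The convex set $\{h\le1\}$ has nonempty interior, so $\Phi(h)$ is finite exactly when $h$ is positive away from the origin. This holds for a suitable multiple of $h_w$ whenever $w$ is positive. The function $\Phi$ is lower semicontinuous by Fatou's lemma, and strictly convex where it is finite. This gives the first assertion.

Let $w$ be positive with sum 1, and put $s:=\sum_ah_w(a)\le1$. Then
$$d!\operatorname{vol}L_w\ =\ \Phi(h_w)\ =\ s^{-d}\,\Phi(h_w/s)\ \ge\ \Phi(h_*).$$
Equality forces $s=1$ and $h_w=h_*$, and hence $w_a=h_*(a)$. For these weights subadditivity gives $h_*\le h_w$, so equality does hold.

Finally, the right derivative of $t\mapsto\Phi(h_*+t(h-h_*))$ at 0 equals $-G\,\mathbb E(h-h_*)(X)$, and it is nonnegative. Differentiation under the integral is justified by the bound $|h-h_*|e^{-h_*/2}$, valid for $t\le1/2$. Differentiating $\Phi(th_*)=t^{-d}G$ at $t=1$ gives $\mathbb Eh_*(X)=d$. □

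**Lemma 2.3** *The smallest face of $\mathcal H$ containing $h_*$ has dimension $k-1$.*

*Proof.* The cones over the facets of $L$ which miss the origin are the sets $D_R:=\{x\in C: h_*(x)=(h_*)_R(x)\}$, and $R\subseteq D_R$. So the functions linear on all of them form a $k$-dimensional subspace $\mathcal E_*$ of $\mathcal E$.

The face in question is parallel to the space of those $f\in\mathcal E$ for which $h_*\pm\varepsilon f\in\mathcal H$ when $\varepsilon$ is small. Any such $f$ is both convex and concave on each $D_R$. Hence $f\in\mathcal E_*$ and $\sum_af(a)=0$.

Conversely, let $f$ have these two properties. The inequalities of the first kind in (1) are strict at $h_*$. If one of the second kind is tight at $h_*$, then $u\in D_R$, so $f(u)=f_R(u)$, and it remains tight at $h_*\pm\varepsilon f$. Thus $h_*\pm\varepsilon f\in\mathcal H$ for small $\varepsilon$.

The condition $\sum_af(a)=0$ is nontrivial on $\mathcal E_*$, since it fails for $h_*$. □

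Let $X_1,X_2,\dots$ be independent copies of $X$. Lemmas 2.1 and 2.2 give the exact formula
$$\frac{W_m}{G^m}\ =\ \mathbb E\exp\Big(-\max_{f\in\mathcal H-h_*}\ \sum_{j=1}^mf(X_j)\Big). \tag{3}$$

To evaluate it we use a local limit theorem. A random vector $\xi$ is *nonlattice* if $|\mathbb Ee^{i\langle t,\xi\rangle}|<1$ for all $t\ne0$. Let $T_m$ be a sum of $m$ independent copies of a nonlattice vector in $\mathbb R^D$ with mean zero and identity covariance. Stone (1965) proved that for each fixed $\delta>0$, uniformly in $t$,
$$\Pr\big(T_m\in t+[0,\delta)^D\big)\ =\ \delta^Dm^{-D/2}\big(\varphi(t/\sqrt m)+o(1)\big), \tag{4}$$
where $\varphi$ is the standard Gaussian density.

Let $F$ be a face of a polytope $F'$, with $0\in F$. Write $\operatorname{lin}F'=V\oplus V'$ orthogonally, where $V=\operatorname{lin}F$. The *external angle* $\theta(F,F')$ is the standard Gaussian measure in $V'$ of the normal cone
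$$\mathcal N:=\{u\in V':\ \langle u,f\rangle\le0\text{ for all }f\in F'\}.$$
It is positive, and it equals 1 if $F=F'$. The next proposition is in the tradition of sharp large deviation estimates (cf. Ney (1983)). We prove it in the form needed here.

**Proposition 2.4** *Let $S_m$ be a sum of $m$ independent copies of a nonlattice vector with mean $\mu$ and identity covariance. Let $Q$ be a polytope containing 0 on which $\langle\mu,\cdot\rangle\le0$. Let $F$ be its smallest face containing 0, of dimension $r\ge1$, and let $F':=Q\cap\mu^\perp$. Then*
$$\lim_{m\to\infty}m^{r/2}\,\mathbb E\,e^{-\eta_Q(S_m)}\ =\ \frac{r!}{(2\pi)^{r/2}}\,\operatorname{vol}(F^\circ)\ \theta(F,F'),$$
*where the polar $F^\circ$ and its volume are taken in $\operatorname{lin}F$.*

*Proof.* The face $F'$ contains 0, and hence contains $F$. Take $V,V',\mathcal N$ as above and put $s:=\dim V'$. Let $Y_m$ and $Z_m$ be the projections of $T_m:=S_m-m\mu$ to $V$ and $V'$. They are also the projections of $S_m$, since $\mu\perp F'$. Projections preserve the hypotheses of (4). Put $\psi:=e^{-\eta_{F'}}$. As 0 is in the relative interior of $F$, there is a $c>0$ with
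$$e^{-\eta_Q(S_m)}\ \le\ \psi(Y_m+Z_m)\ \le\ e^{-\eta_F(Y_m)}\ \le\ e^{-2c|Y_m|}. \tag{5}$$

We first truncate. Summing (4) over unit cubes of $V$ gives
$$\sup_{y\in V}\ \mathbb E\,e^{-c|Y_m+y|}\ =\ O(m^{-r/2}). \tag{6}$$
Fix a positive integer $\tau$. By (6), the event $|Y_m|\ge\tau$ contributes $O(e^{-c\tau}m^{-r/2})$ to $\mathbb Ee^{-2c|Y_m|}$.

Next, split $T_m$ into two independent sums, of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. If $|T_m|\ge\tau\sqrt m$, one of them has length at least $\tau\sqrt m/2$. By Chebyshev's inequality this has probability $O(\tau^{-2})$. Conditioning on that sum and applying (6) to the other shows that the event $|T_m|\ge\tau\sqrt m$ contributes $O(\tau^{-2}m^{-r/2})$. The implied constants do not depend on $\tau$.

Outside these two events, and for large $m$, every vertex $f$ of $Q$ not in $F'$ satisfies
$$\langle S_m,f\rangle=m\langle\mu,f\rangle+O(\tau\sqrt m)<0 .$$
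The first inequality in (5) is then an equality. Also, $Y_m+Z_m$ lies in the box
$$J_m:=[-\tau,\tau)^r\times\big[-\tau\lceil\sqrt m\,\rceil,\ \tau\lceil\sqrt m\,\rceil\big)^s ,$$
taken in orthonormal coordinates of $V$ and $V'$. Hence, for large $m$,
$$\mathbb E\,e^{-\eta_Q(S_m)}\ =\ \mathbb E\big[\psi(Y_m+Z_m);\ Y_m+Z_m\in J_m\big]+O(\tau^{-2}m^{-r/2}). \tag{7}$$

Tile $J_m$ by cubes of side $\delta$, where $1/\delta$ is a fixed integer. There are $O(m^{s/2})$ cubes. We have $\psi\le1$, and $\log\psi$ is Lipschitz, so $\psi$ varies by a factor $e^{O(\delta)}$ on each cube. By (4), the expectation on the right of (7) equals
$$e^{O(\delta)}\,m^{-(r+s)/2}\int_{J_m}\psi(t)\,\varphi(t/\sqrt m)\,dt\ +\ o(m^{-r/2}).$$

Substitute $t=y+\sqrt m\,u$, with $y\in V$ and $u\in V'$. If $u\notin\mathcal N$, then $\psi(y+\sqrt m\,u)\to0$. Suppose $u$ is interior to $\mathcal N$. Every vertex $f$ of $F'$ outside $F$ has a nonzero projection to $V'$, so $\langle u,f\rangle<0$. Hence $\psi(y+\sqrt m\,u)\to e^{-\eta_F(y)}$. By bounded convergence,
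$$m^{-s/2}\int_{J_m}\psi(t)\,\varphi(t/\sqrt m)\,dt\ \longrightarrow\ (2\pi)^{-r/2}\int_{[-\tau,\tau)^r}e^{-\eta_F(y)}dy\ \int_{\mathcal N\cap[-\tau,\tau)^s}\frac{e^{-|u|^2/2}}{(2\pi)^{s/2}}\,du .$$
Now let $\delta\to0$ and then $\tau\to\infty$, and use $\int_Ve^{-\eta_F}=r!\operatorname{vol}(F^\circ)$. □

Give $\mathcal E$ the inner product $\langle f,g\rangle:=\operatorname{Cov}(f(X),g(X))$. It is positive definite, since a member of $\mathcal E$ which is almost everywhere constant is zero. We can now prove the full form of Theorem 1.1.

**Theorem 2.5** *Let $F$ be the smallest face of $\mathcal H-h_*$ containing 0, and let $F'$ be the face on which $\mathbb Ef(X)=0$. Then Theorem 1.1 holds with*
$$\gamma\ =\ \frac{(k-1)!}{(2\pi)^{(k-1)/2}}\,\operatorname{vol}(F^\circ)\ \theta(F,F').$$

*Proof.* Define a random element $\xi$ of $\mathcal E$ by $\langle\xi,f\rangle=f(X)$ for all $f\in\mathcal E$. By the choice of inner product, $\xi$ has identity covariance. A nonzero $f\in\mathcal E$ is a nonzero linear function on some chamber, and $X$ has positive density there. So the law of $f(X)$ has a nonzero absolutely continuous part, and $\xi$ is nonlattice.

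Put $Q:=\mathcal H-h_*$. By (2), $\langle\mathbb E\xi,\cdot\rangle\le0$ on $Q$. By Lemma 2.3, $\dim F=k-1\ge1$. The right side of (3) is $\mathbb Ee^{-\eta_Q(S_m)}$, where $S_m$ is a sum of $m$ independent copies of $\xi$. The theorem follows from Proposition 2.4. □

The dimension of $\mathcal H$ is not bounded in terms of $d$, so the uniform estimate needs a separate argument.

*Proof of Theorem 1.2.* The upper bound follows from (3), as $0\in\mathcal H-h_*$. In the rest of the proof, implied constants depend only on $d$.

An invertible linear map of $\mathbb R^d$ multiplies $W_m$ and $G^m$ by the same factor. By John's theorem we may therefore assume that $z+B^d\subseteq L\subseteq z+dB^d$ for some $z$. We can write $X_j=\Gamma_jU_j$, where $U_j$ is uniform on $L$, the variable $\Gamma_j$ has density $t^de^{-t}/d!$ on $t>0$, and all these variables are independent. Since $\mathbb E\Gamma_j=d+1$, inequality (2) says that each $h\in\mathcal H$ has mean at most $d/(d+1)$ over $L$, with equality for $h_*$.

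For $0<\delta\le1/2$ put $L^\delta:=z+(1-\delta)(L-z)$. Then
$$L^\delta+\tfrac\delta2B^d\subseteq L^{\delta/2},\qquad L^{\delta/2}+\tfrac\delta2B^d\subseteq L .$$
A convex function is at most its mean over a ball at the center of that ball. So every $h\in\mathcal H$ lies between 0 and $O(\delta^{-d})$ on $L^{\delta/2}$. By convexity it is then $O(\delta^{-d-1})$-Lipschitz on $L^\delta$.

Let $\mathbb E'$ denote expectation conditioned on $U_1,\dots,U_m\in L^\delta$. This event has probability $(1-\delta)^{dm}$. By (3) and Jensen's inequality,
$$\log\frac{W_m}{G^m}\ \ge\ -O(m\delta)-\mathbb E'\max_{f\in\mathcal H-h_*}\sum_jf(X_j). \tag{8}$$
For $h\in\mathcal H$ we have $\mathbb E'h(X_j)\le(1-\delta)^{-d}d$, because $h\ge0$. We also have $\mathbb E'h_*(X_j)\ge d-O(\delta)$, because $0\le h_*\le1$ on $L$. Thus $\mathbb E'f(X_j)\le O(\delta)$ for all $f\in\mathcal H-h_*$.

Partition $L^\delta$ into $q=O(\varepsilon^{-d})$ Borel pieces of diameter at most $\varepsilon:=\delta^{d+2}$, and choose a point $u_i$ in piece $i$. Let $M_i$ be the sum of the $\Gamma_j$ over those $j$ for which $U_j$ lies in piece $i$. The Lipschitz bound gives, for all $f\in\mathcal H-h_*$,
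$$\Big|\sum_jf(X_j)-\sum_if(u_i)M_i\Big|\ \le\ O(\delta)\sum_j\Gamma_j .$$
Taking expectations shows that $\sum_if(u_i)\,\mathbb E'M_i\le O(m\delta)$. Therefore
$$\mathbb E'\max_f\sum_jf(X_j)\ \le\ O(m\delta)+O(\delta^{-d})\sum_i\mathbb E'\,|M_i-\mathbb E'M_i| .$$
The conditional variances of the $M_i$ sum to at most $m\,\mathbb E\Gamma_1^2=O(m)$. By Cauchy–Schwarz the last sum is $O(\sqrt{qm})$. So the right side is
$$O\big(m\delta+\sqrt m\,\delta^{-d(d+4)/2}\big).$$
For $\delta:=\frac12m^{-1/(d+2)^2}$ this is $O(m\delta)$, and (8) gives the lower bound. □

**Example 2.6** Let $A=\{e_1,\dots,e_d,-e_1-\dots-e_d\}$. Every $x\in\mathbb R^d$ has a coordinatewise least representation as a nonnegative combination of $A$. For almost every $x$ this representation omits exactly one vector. Specify the omitted vector in each of the $m$ columns, and suppose that $a$ is omitted $\beta_a$ times. The corresponding part of $P_m$ is unimodularly equivalent to a product of simplices, of volume $\prod_a1/(m-\beta_a)!$. Summing over all $\beta$ with $\sum_a\beta_a=m$ gives
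$$v_p(A)\ =\ \sum_\beta\frac{m!}{\prod_a\beta_a!\,(m-\beta_a)!}\ =\ \frac1{m!^{\,d}}\binom{(d+1)m}{m}.$$
By Stirling's formula $W_m\sim\sqrt{d+1}\,(2\pi m)^{-d/2}(d+1)^{(d+1)m}$. This agrees with the values $G=(d+1)^{d+1}$ and $k=d+1$ obtained from equal weights.

The exponent $k$ is not a combinatorial invariant. For $t>0$, the sets $\{e_1,e_2,t(e_1+e_2)\}$ have partition polytopes whose normal fans do not depend on $t$. By symmetry the optimal weights have the form $(u,u,1-2u)$, and minimizing gives $u=\max\{1/4,\,1/(2+2t)\}$. Hence $G=4(1+t)^2$ and $k=2$ for $t\le1$, while $G=16t$ and $k=3$ for $t>1$.

## 3 Consequences

Theorem 1.1 shows that the product of $m$ copies of the law of $X$ describes $P_m$ up to a polynomial factor. This determines what a typical point of the polytope looks like.

**Corollary 3.1** *Fix $A$, and let $(y_1,\dots,y_m)$ be uniform on $P_m$. As $m\to\infty$, the empirical distribution of $dm\,y_1,\dots,dm\,y_m$ converges weakly, in probability, to the distribution with density $e^{-h_*}/G$ on $C$.*

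*Proof.* Let $\Gamma$ be independent of $y$, with density $t^{dm}e^{-t}/(dm)!$ on $t>0$. By Lemma 2.1, $\Gamma y$ has density $e^{-H}/W_m$. This is at most $G^m/W_m=O(m^{(k-1)/2})$ times the density of $(X_1,\dots,X_m)$.

For a bounded continuous $\phi$, the probability that $\frac1m\sum_j\phi(X_j)$ differs from $\mathbb E\phi(X)$ by a fixed positive amount is exponentially small in $m$. The same is therefore true of $\frac1m\sum_j\phi(\Gamma y_j)$. Finally, $\Gamma/(dm)\to1$ in probability. □

We turn to convex bodies, and refer to Schneider (2014) for the standard facts used below. Write $V_1(K,Q)$ for the mixed volume of $d-1$ copies of $K$ and one copy of $Q$. The body $\Pi^mK$ has support function
$$(c_1,\dots,c_m)\ \mapsto\ d\,V_1\big(K,\operatorname{conv}\{0,-c_1,\dots,-c_m\}\big).$$
For a polytope $K$, let $A_K$ be its set of outer facet normals, scaled by the facet areas. Then $d\,V_1(K,Q)=\sum_{a\in A_K}\eta_Q(a)$. Hence $\Pi^mK=-P_m$ for $A=A_K$.

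Put
$$\rho_\infty(K)\ :=\ d!\,(\operatorname{vol}K)^{1-d}\ \inf_Q\ V_1(K,Q)^d\operatorname{vol}Q^\circ ,$$
where $Q$ ranges over the convex bodies with 0 in their interior. The infimum is $\kappa_d/d^d$ times the $d$th power of the *geominimal surface area* of $K$. Petty (1974) introduced this quantity and proved that it is continuous on convex bodies.

**Corollary 3.2** *For every fixed $d\ge2$, $\rho_m(K)/\rho_\infty(K)\to1$ as $m\to\infty$, uniformly over all convex bodies $K$ in $\mathbb R^d$.*

*Proof.* First let $K$ be a polytope and $A=A_K$, so that $C=\mathbb R^d$. Given $Q$, take $w_a$ proportional to $\eta_Q(a)$. Then $L_w\subseteq d\,V_1(K,Q)\,Q^\circ$. For $Q=L^\circ$ we have $\eta_Q=h_*$, and both sides equal $L$. Hence $G(A_K)=d^d(\operatorname{vol}K)^{d-1}\rho_\infty(K)$, and
$$\frac{\rho_m(K)}{\rho_\infty(K)}\ =\ \Big(\frac{m!^{\,d}\,d^{dm}}{(dm)!}\Big)^{1/m}\cdot\frac{W_m^{1/m}}{G}.$$
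The first factor tends to 1 by Stirling's formula. The second tends to 1 uniformly by Theorem 1.2. Since $\rho_m$ and $\rho_\infty$ are continuous, the same bounds hold for all convex bodies. □

Let $\mathcal M_d:=\inf_Q\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ$ be the least volume product. Determining it is Mahler's problem.

**Corollary 3.3** *For every fixed $d\ge2$,*
$$\lim_{m\to\infty}\inf_K\rho_m(K)=d!\,\mathcal M_d,\qquad \lim_{m\to\infty}\sup_K\rho_m(K)=\lim_{m\to\infty}\rho_m(B^d)=d!\,\kappa_d^2 .$$
*If $K$ is not an ellipsoid, then $\rho_m(K)<\rho_m(B^d)$ for all sufficiently large $m$.*

*Proof.* Minkowski's inequality $V_1(K,Q)^d\ge(\operatorname{vol}K)^{d-1}\operatorname{vol}Q$ gives $\rho_\infty(K)\ge d!\,\mathcal M_d$. Taking for $Q$ a translate of $K$ gives
$$\rho_\infty(K)\ \le\ d!\ \min_{z\in\operatorname{int}K}\ \operatorname{vol}K\cdot\operatorname{vol}(K-z)^\circ .$$
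Hence $\inf_K\rho_\infty(K)=d!\,\mathcal M_d$. By the Blaschke–Santaló inequality, the right side is at most $d!\,\kappa_d^2$, with equality only for ellipsoids.

For the ball, $V_1(B^d,Q)/\kappa_d$ and $\operatorname{vol}Q^\circ/\kappa_d$ are the means of $\eta_Q$ and $\eta_Q^{-d}$ over the unit sphere. Jensen's inequality therefore gives $\rho_\infty(B^d)=d!\,\kappa_d^2$. All the assertions now follow from Corollary 3.2. □

The first set in Example 2.6 is $A_K$ for a simplex $K$ with $(\operatorname{vol}K)^{d-1}=d!/d^d$. So simplices have $\rho_\infty=(d+1)^{d+1}/d!$. The assertion that they asymptotically minimize $\rho_m$ is thus equivalent to Mahler's assertion that $\mathcal M_d=(d+1)^{d+1}/d!^2$.

We end by proving the relation with the planar problem mentioned in Section 1.

**Proposition 3.4** *Let $K$ be a convex polygon of area 1, and let $p\ge3$. The probability $s_p(K)$ that $p$ independent uniform points of $K$ are in convex position satisfies*
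$$\binom{2p}{2}^{-1}v_p(A_K)\ \le\ s_p(K)\ \le\ v_p(A_K).$$

*Proof.* For generic $x=(x_1,\dots,x_m)$, put $x_p:=-x_1-\dots-x_m$. Let $K_x$ be the convex polygon with scaled edge normals $x_1,\dots,x_p$, which is unique up to translation. We claim that $x\in P_m$ exactly when a translate of $K_x$ lies in $K$.

If $x\in P_m$, subadditivity gives $\sum_{j\le p}\eta_Q(x_j)\le\sum_a\eta_Q(a)$ for every compact convex $Q$. In terms of mixed areas, $V_1(K_x,Q)\le V_1(K,Q)$. Conversely, these inequalities imply $H(x)\le1$, since every $h\in\mathcal H$ is a nonnegative support function.

The same inequalities characterize containment. They follow from it by monotonicity of mixed area. In the other direction, apply them to the possibly degenerate polygon $Q$ with normals $\nu_aa$, where $\nu\ge0$ and $\sum_a\nu_aa=0$. By symmetry of mixed area, $\sum_a\nu_a(\eta_K(a)-\eta_{K_x}(a))\ge0$. By Farkas' lemma there is a $t$ with $\langle t,a\rangle+\eta_{K_x}(a)\le\eta_K(a)$ for all $a$, that is, $K_x+t\subseteq K$. This proves the claim.

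A $p$-gon has $p!$ labelings of its vertices and $p!$ labelings of its edges. The change of variables from its vertices to one vertex and its edge normals preserves volume. Therefore
$$s_p(K)\ =\ \int_{P_m}\operatorname{area}\{t: K_x+t\subseteq K\}\,dx .$$
The integrand is at most 1. It is at least $(1-H(x))^2$, because a translate of $K_x$ lies in $H(x)K$. Finally,
$$\int_{P_m}(1-H)^2\ =\ v_p(A_K)\int_0^1(1-t)^2\,2m\,t^{2m-1}dt\ =\ \binom{2p}2^{-1}v_p(A_K).\qquad\square$$

For a triangle the lower bound is an equality, and Example 2.6 becomes the formula of Valtr (1996). For any polygon $K$, comparison with Bárány's theorem identifies $G(A_K)$ as the cube of the largest affine perimeter of a convex subset of $K$.
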